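# The Number of Stored Subproblems in Minimizing a Product of Two Positive Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Gao and Ouyang minimize a product $f_1f_2$ of positive convex functions by a branch and bound method that stored a single subproblem in all their tests. We ask whether this persists as the precision $\varepsilon$ tends to zero. At a unique sharp optimum the storage stays bounded. At a regular optimum (unique, smooth and nondegenerate, where a curvature ratio has nonzero derivative), the peak storage is $\log^*(1/\varepsilon)+O(1)$ for almost every constant added to $f_2$. For a linear function times a convex quadratic on a polytope, one of these two cases occurs for almost every constant.

We then give a method that stores one subproblem on every problem. For arbitrary convex data and almost every constant, it solves $(c+o(1))\ln(1/\varepsilon)$ convex programs, with an explicit $c\ge0$. No method that sees only the outcomes of weighted-sum programs has a smaller $c$.

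**Keywords:** Global optimization, convex multiplicative programming, branch and bound, storage, uniform distribution

## 1 Introduction

We consider the family of problems

$$(P_\xi)\qquad \min\ f_1(x)\,\bigl(f_2(x)+\xi\bigr)\quad\text{s.t. } x\in D,$$

where $D\subset R^n$ is compact and convex, $f_1,f_2$ are finite convex functions, and $f_1>0$ on $D$. The constant $\xi$ ranges over the numbers for which $f_2+\xi>0$ on $D$. It serves to give a meaning to "almost every problem". The optimal value is denoted by $z^*$, and a feasible value $\gamma$ is *$\varepsilon$-optimal* if $(1-\varepsilon)\gamma\le z^*$.

The problem is NP-hard even for linear data [11], and for such data it has approximation schemes polynomial in $1/\varepsilon$ [5, 9, 12]. Wu, Gao and Ouyang [17] enclose the efficient curve in triangles, always split the triangle with the least lower bound, and delete triangles by comparison with the best known value. We call their method Algorithm 1. On each of their twenty test problems it stored only one subproblem. This raises two questions. How many subproblems does it store at high precision? Can one subproblem always suffice without loss of speed?

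The splitting rule of [17] is the chord rule [1]. Rote [15] and Daskalakis, Diakonikolas and Yannakakis [4] analyse it as a way of approximating a whole curve. The closest work on branch and bound concerns the cluster problem [6, 16]. It shows that second-order bounds leave a bounded number of cells of each size near a nondegenerate minimum. This allows a total of order $\ln(1/\varepsilon)$ cells, and does not tell how many are stored together. For Lipschitz functions, Danilin [3], Hansen, Jaumard and Lu [8], and Bachoc, Cesari and Gerchinovitz [2] compare algorithms with the least work needed to certify an optimum. To our knowledge, neither the growth of the storage nor the optimal leading constant has been determined for $(P_\xi)$.

This article answers both questions. Let $\log^*T$ be the number of times $\log_2$ must be applied to $T$ to reach a value at most 1. Sharp and regular optima are defined in Section 2. The number $\kappa\in(0,1]$ below measures how much more the efficient curve bends than the level curve of the product.

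- At a sharp optimum, the storage of Algorithm 1 is bounded (Theorem 3).
- For almost every $\xi$ with a regular optimum, its peak storage is $\log^*(1/\varepsilon)+O(1)$, and it makes $(1+o(1))\log_2(1/\varepsilon)/(2\kappa)$ iterations (Theorem 7).
- A new Algorithm 2 always stores one subproblem. For arbitrary convex data and almost every $\xi$, it solves $\ln(1/\varepsilon)/\ln\frac{1+\kappa}{1-\kappa}+o(\ln(1/\varepsilon))$ convex programs. The leading constant is optimal among weighted-sum methods (Theorems 8–11).

The storage grows because a triangle whose lower bound is very close to $z^*$ waits a long time before it is split or deleted. Several triangles wait together only when the binary expansion of a number determined by $\kappa$ repeats its own beginning, or the complement of it. For almost every number, the lengths of nested repetitions grow like a tower of exponentials.

Section 2 describes the efficient curve and Algorithm 1. Section 3 proves the storage law. Section 4 presents Algorithm 2 and proves its optimality. Section 5 gives an example, and Section 6 concludes.

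## 2 The problem in the outcome space

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the problem and on $\xi$, but not on $\varepsilon$. The same applies to the constants in $O(\cdot)$. We write $A\asymp B$ if $c\le A/B\le C$, and $\|t\|$ for the distance from $t$ to the nearest integer.

### 2.1 Sharp and regular optima

The *outcome* of $x$ is $y=(f_1(x),f_2(x)+\xi)$, and its value is $z(y)=y_1y_2$. Four convex programs give the two lexicographically least outcomes $c^0$ and $d^0$. If they coincide the problem is solved, so we assume $c_1^0<d_1^0$.

The efficient outcomes form the graph of $G+\xi$ over $[c_1^0,d_1^0]$, where
$$G(u)=\min\{f_2(x)\mid x\in D,\ f_1(x)\le u\}.$$
The function $G$ is continuous, convex and strictly decreasing. Let $Y$ be the convex hull of this graph. Then $z^*=\min_Yz$, and the problem amounts to minimizing
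$$\psi(u)=u\,(G(u)+\xi).$$
Where $G''>0$, define the *curvature ratio*
$$\rho(u)=-\frac{2G'(u)}{u\,G''(u)}>0 .$$
At a stationary point of $\psi$, this is the curvature of the level curve of $z$ divided by that of the efficient curve, and $\psi''=uG''(1-\rho)$.

Suppose that $\psi$ has a unique minimizer $u^*$, with outcome $y^*$.

- The optimum is *sharp* if the one-sided derivatives of $\psi$ at $u^*$ are nonzero. At an end of the interval there is only one such derivative.
- The optimum is *regular* if $u^*$ is interior, $G$ is $C^3$ near $u^*$, $G''(u^*)>0$, $\rho(u^*)<1$ and $\rho'(u^*)\ne0$. In this case put $\kappa=\sqrt{1-\rho(u^*)}\in(0,1)$.

**Theorem 1** The minimizer $u^*$ is unique for all but countably many $\xi$, and it is nonincreasing in $\xi$. If $f_1$ is affine, $f_2$ is a convex quadratic and $D$ is a polytope, then the optimum is sharp or regular for all but countably many $\xi$.

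**Proof** The optimal value is concave in $\xi$, and every minimizer of $\psi$ is a supergradient of it. This gives the first statement.

In the quadratic case, $G$ consists of finitely many pieces of degree at most two [14, Chapter 11]. At a given breakpoint or end, each one-sided derivative of $\psi$ vanishes for at most one $\xi$. Suppose instead that $u^*$ is interior to a piece. Then $\psi''(u^*)\ge0$ gives $G''>0$ and $\rho(u^*)\le1$. On that piece $\rho(u)=2(u_0-u)/u$ for some $u_0>0$. Hence $\rho'\ne0$, and $\rho=1$ at no more than one point. That point is stationary for at most one $\xi$. □

### 2.2 The chord tree

A *node* is an interval $J$ together with supporting lines of the efficient curve at its two ends. These lines and the chord bound a triangle $S(J)$, possibly degenerate. The vertex opposite the chord is the *apex*. The root is $[c_1^0,d_1^0]$, with a vertical and a horizontal line.

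To split a node, one minimizes the weighted sum of $f_1$ and $f_2$ whose level lines are parallel to the chord. This gives a point of the curve and a supporting line there, and hence two children. If $G$ is affine on $J$, the new line is the chord itself and $J$ has no children. We assume that ties among minimizers are broken independently of $\xi$. A change of $\xi$ only translates the curve, so **the intervals of the tree do not depend on $\xi$**.

The lower bound of a node is $\mu(J)=\min_{S(J)}z$. It is attained at a vertex because $z$ is quasi-concave. The triangles are nested, so $\mu$ does not decrease from parent to child.

**Algorithm 1** (Wu, Gao and Ouyang [17])

*step 1* Put the root in a list, and set $\gamma\leftarrow\min\{z(c^0),z(d^0)\}$.

*step 2* Select and remove a node of least $\mu$. Split it, update the best value $\gamma$, and add the children to the list.

*step 3* Delete every listed node with $\mu>(1-\varepsilon)\gamma$. Stop if the list is empty. Otherwise go to *step 2*.

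The nodes that remain after step 3 are *stored*. Let $M(\varepsilon)$ be the largest number stored at one time, and let $I(\varepsilon)$ be the number of iterations. Put
$$\zeta(J)=z(\text{apex of }J)-z^* .$$
The ends of any node have value at least $z^*$, and the ends of a created node have value at least $\gamma$. Therefore
$$\mu(J)=z^*+\zeta(J)\quad\text{if $J$ is stored or if }\mu(J)<z^*. \tag{1}$$

The area estimate in the next theorem is well known; see [4].

**Theorem 2**

(a) If $J$ has depth $k$, then $S(J)$ has area at most $C4^{-k}$ and lies within distance $C2^{-k}$ of its chord. One end of $J$ has value at most $\mu(J)+C2^{-k}$.

(b) When $J$ is selected, $\mu(J)\le\mu(J')$ for every node $J'$ of the tree that has not yet been selected. Moreover $\mu(J)\le z^*$.

(c) The algorithm stops. A node with $\mu\le(1-\varepsilon)z^*$ is never deleted and is eventually selected.

**Proof** (a) Suppose that the new supporting line lies at the fraction $t$ of the way from the apex to the chord. Then the two children together have $t(1-t)\le1/4$ times the area of the parent. The angle at the apex is at least $\pi/2$, so the distance from the apex to the chord is at most the square root of the area. Finally, $z$ is Lipschitz on the root triangle, and its minimum on a chord is attained at an end.

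(b) Either $J'$ or one of its ancestors is in the list or has been deleted. If it is in the list, the selection rule gives the inequality. If it has been deleted, then $\mu(J')>(1-\varepsilon)\gamma\ge\mu(J)$.

Fix a minimizer of $\psi$. If some node containing it has not yet been selected, take that node as $J'$ to get $\mu(J)\le z^*$. Otherwise a childless node containing it has been created. One end of that node is optimal, so $\mu(J)<\gamma=z^*$.

(c) By (a), sufficiently deep nodes are deleted as soon as they are created, so the run is finite. A node with $\mu\le(1-\varepsilon)z^*$ survives step 3, as do all its ancestors. □

## 3 Storage of the branch and bound method

### 3.1 Sharp optima

**Theorem 3** If the optimum is sharp, then $M(\varepsilon)=O(1)$.

**Proof** At most two stored nodes contain $u^*$ at any time. It therefore suffices to bound the depth $k$ of a stored node $J=[p,q]$ that does not contain $u^*$. We treat $p>u^*$; the other side is symmetric.

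The parent of $J$ was selected, so Theorem 2 gives $\gamma\le z^*+C2^{-k}$. The apex of $J$ has value less than $\gamma$ and lies within $C2^{-k}$ of $Y$. For large $k$ it is therefore close to $y^*$. The left end of the chord is then also close to $y^*$, since $p$ lies between $u^*$ and the abscissa of the apex.

The side from this end to the apex has slope at least $G'(u^*+)$. Along it, the derivative of $z$ with respect to $y_1$ is at least $y_2+y_1G'(u^*+)$. This is close to $\psi'(u^*+)>0$. So for large $k$ the apex has value at least $\psi(p)\ge\gamma$, a contradiction. □

### 3.2 Binary coordinates

Call a node $J_0$ *smooth* if it lies in an open subinterval of $(c_1^0,d_1^0)$ on which $G$ is $C^3$, $G''>0$, $\rho<1$ and $\rho'\ne0$. The *level* of a descendant is its depth below $J_0$. Number the nodes of level $k$ from left to right by $i=0,\dots,2^k-1$.

**Theorem 4** Let $J_0$ be smooth. There is an increasing bi-Lipschitz map $\chi:J_0\to[0,1]$ that sends node $i$ of level $k$ onto $[i2^{-k},(i+1)2^{-k}]$. For every node $J$ of level $k$ and every interval $J'\subset J$,
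$$\frac{|\chi(J')|}{|J'|}=\bigl(1+O(2^{-k})\bigr)\frac{|\chi(J)|}{|J|}. \tag{2}$$

**Proof** Consider a descendant of length $\ell$ and midpoint $m$. Its chord has slope $G'(m)+O(\ell^2)$, so it is split at $m+O(\ell^2)$. Each child therefore has length $\frac\ell2(1+O(\ell))$.

The triangle has area at least $c\ell^3$, so Theorem 2(a) gives $\ell\le C4^{-k/3}$ at level $k$. The products of the factors $1+O(\ell)$ thus converge uniformly, and $\ell\asymp2^{-k}$. This shows that $\chi$ exists and is bi-Lipschitz. Multiplying the factors from level $k$ onwards gives (2) when $J'$ is a descendant of $J$. Summation and continuity extend it to every interval. □

For $u\in J_0$ put
$$\theta=\chi(u),\qquad \omega=\frac1{2\sqrt{1-\rho(u)}}>\frac12,\qquad w=\omega+\frac12 .$$

We use a theorem of Philipp [13]. For almost every real $t$, the number of $k\le N$ with $2^kt\bmod1$ in an arc of length $\delta$ is $\delta N+O(\sqrt{N\ln\ln N})$, uniformly over all arcs.

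**Theorem 5** For almost every $u$ in a smooth node, the following hold.

(a) For both $t=\theta$ and $t=w$, the number of $k\le N$ with $2^kt\bmod 1$ in an arc of length $\delta$ is $\delta N+O(N^{2/3})$, uniformly over all arcs.

(b) For all large $k$, each of $\|2^k\theta\|$, $\|2^k\theta\pm w\|$ and $\|(2^k\pm1)w\|$ is at least $k^{-2}$.

**Proof** Both $\theta$ and $w$ are bi-Lipschitz functions of $u$, the latter because $\rho'\ne0$. So (a) follows from Philipp's theorem.

For large $k$, each of the five expressions inside $\|\cdot\|$ in (b) is a monotone function of $u$, with difference quotients of absolute value $\asymp2^k$. The set on which it lies within $k^{-2}$ of an integer therefore has measure $O(k^{-2})$. The Borel–Cantelli lemma gives (b). □

Call $u$ *typical* if it is not an end of a node and satisfies (a) and (b) for every smooth node containing it. The tree is countable and independent of $\xi$, so the atypical points form one fixed null set. A regular optimum satisfies $\xi=-G(u^*)-u^*G'(u^*)$. The right side is locally Lipschitz in $u^*$ where $G$ is $C^3$, so it maps null sets to null sets. Hence **$u^*$ is typical for almost every $\xi$ with a regular optimum**.

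### 3.3 Lower bounds near a regular optimum

Suppose that the optimum is regular and $u^*$ is typical. There is exactly one node containing $u^*$ at each depth. These nodes shrink to $u^*$, because their areas tend to zero and $G$ is strictly convex near $u^*$. So all sufficiently deep ones are smooth.

Let $J_0$ be one of the smooth ones, and let $J_n$ be its descendant of level $n$ that contains $u^*$. Evaluate $\theta,\omega,w$ at $u^*$, so that $\omega=1/(2\kappa)$. For node $i$ of level $k$, define its *offset*
$$\nu=i+\tfrac12-2^k\theta .$$
Its children have offsets $2\nu\pm\frac12$, and
$$\nu+\omega\equiv w-2^k\theta,\qquad \nu-\omega\equiv-w-2^k\theta\pmod 1. \tag{3}$$

**Theorem 6** If $J_0$ is small enough, there are constants $R\ge\omega$ and $k_1$ with the following properties.

(a) All but finitely many nodes with $\mu\le z^*$ are contained in $J_0$.

(b) $-\zeta(J_n)\asymp4^{-n}$.

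(c) A node of level $k$ with $\zeta\le0$ has $|\nu|\le R$ and $|\zeta|\le C4^{-k}$.

(d) A node of level $k\ge k_1$ with $|\nu|\le2R+1$ satisfies
$$\bigl||\nu|-\omega\bigr|\ge k^{-2},\qquad \frac{\zeta}{|\nu|-\omega}\asymp4^{-k}.$$

**Proof** By Theorem 2(a) and the uniqueness of $u^*$, every sufficiently deep node with $\mu\le z^*$ has an end in the interior of $J_0$. This proves (a).

Let $J$ be a node near $u^*$, with length $\ell$ and midpoint $m$. Its apex has abscissa
$$\bar u=\frac{\int_JuG''(u)\,du}{\int_JG''(u)\,du}=m+O(\ell^2),$$
and lies below the curve by $G''(m)\ell^2/8+O(\ell^3)$. Put $B=\psi''(u^*)/2=u^*G''(u^*)\kappa^2/2$. Taylor's formula gives
$$\zeta(J)=B\bigl((m-u^*)^2-\omega^2\ell^2\bigr)+O\bigl((|m-u^*|+\ell)^3\bigr). \tag{4}$$

For small $J_0$, the error is an arbitrarily small multiple of $(|m-u^*|+\ell)^2$. For $J_n$ we have $|m-u^*|\le\ell/2$, and $\omega>1/2$, so (b) follows. Similarly, $\zeta\le0$ forces $|m-u^*|\le2\omega\ell$. Together with Theorem 4, this proves (c).

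The first inequality in (d) follows from (3) and Theorem 5(b). For the second relation, put $k'=k-\lceil\log_2((2R+2)k^2)\rceil$. For large $k$ we have $\|2^{k'}\theta\|\ge k^{-2}$. So $\theta$ is at distance at least $(2R+2)2^{-k}$ from the ends of $\chi(J_{k'})$, and $J\subset J_{k'}$. Applying (2) to $J_{k'}$ gives $(m-u^*)/\ell=\nu+O(k^22^{-k})$. By (4),
$$\zeta(J)=B\ell^2\bigl(\nu^2-\omega^2+O(k^22^{-k})\bigr).$$
Since $|\nu^2-\omega^2|\ge\omega k^{-2}$, the error is negligible for large $k$. □

### 3.4 The storage law

We need an elementary fact. Fix $A>0$, and let $j_1<j_2<\cdots$, with $j_1$ large in terms of $A$. Then
$$
\begin{aligned}
j_{s+1}\ge2^{Aj_s}\text{ for all }s\ &\Longrightarrow\ \log^*j_s\ge s-O(1),\\
j_{s+1}\le2^{Aj_s}\text{ for all }s\ &\Longrightarrow\ \log^*j_s\le s+\log^*j_1+O(1).
\end{aligned}\tag{5}
$$
To see this, multiply the sequence by $A/2$ in the first case and by $2A$ in the second. The new sequence satisfies the same inequality with $A=1$.

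**Theorem 7** For almost every $\xi$ for which $(P_\xi)$ has a regular optimum, as $\varepsilon\to0$,
$$M(\varepsilon)=\log^*\frac1\varepsilon+O(1),\qquad
I(\varepsilon)=\frac1{2\kappa}\log_2\frac1\varepsilon+O\Bigl(\ln^{2/3}\frac1\varepsilon\Bigr).$$

**Proof** We may assume that $u^*$ is typical, and we choose $J_0$ as in Theorem 6.

*Which nodes can be stored.* Until $J_0$ is selected, every selected node has $\mu\le\mu(J_0)<z^*$. By Theorem 2(a), there are only finitely many such nodes, so the list has bounded length during this period.

Consider a later moment with a nonempty list. Let $n\ge1$ be such that $J_{n-1}$ has been selected and $J_n$ has not. For a stored node $J$ with parent $\hat J$, Theorem 2(b) gives
$$\mu(J_{n-1})\le\mu(J)\le(1-\varepsilon)\gamma,\qquad \mu(\hat J)\le\mu(J_n).$$
Also $\gamma\le z^*+C4^{-n}$, since the ends of $J_n$ are known. By (1) and Theorem 6(b),
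$$|\zeta(J)|\le C4^{-n},\qquad \zeta(\hat J)\le-c4^{-n},\qquad n\le\tfrac12\log_2(1/\varepsilon)+C. \tag{6}$$
Now apply Theorem 6(a) and (c) to $\hat J$. Apart from a fixed finite set of nodes, every stored node lies in $J_0$, has level at most $n+C$, and has $|\nu|\le2R+1$. In particular, each level contributes $O(1)$ stored nodes.

*Upper bound on $M$.* Fix a large constant $j_0$. It suffices to count the stored nodes whose level $k$ satisfies $k_1\le k\le n-j_0$. Call $j=n-k$ the *age* of such a node. By (6) and Theorem 6(d), there is a sign $\sigma=\pm1$ with $|\nu+\sigma\omega|\le C4^{-j}$. By (3),
$$\|2^{n-j}\theta-\sigma w\|\le C4^{-j}. \tag{7}$$

The number $w$ is irrational by Theorem 5(a). Two nodes of the same age have offsets at least 1 apart, so they would have opposite signs. Then (7) would give $\|2w\|\le C4^{-j_0}$, which is false for large $j_0$. Thus the ages are distinct.

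Take two of these nodes, with ages $j>j'$ and signs $\sigma,\sigma'$, and put $i=j-j'$. Multiply (7) for the older node by $2^i$ and compare it with (7) for the younger one. This gives
$$\|(2^i-\sigma\sigma')w\|\le C\bigl(2^i4^{-j}+4^{-j'}\bigr)\le C4^{-j'} .$$
By Theorem 5(b) and irrationality, the left side is at least $ci^{-2}$ for every $i\ge1$. Hence $j\ge i\ge c2^{j'}\ge2^{j'/2}$.

All ages are at most $n$, so by (5) there are at most $\log^*n+O(1)$ of them. With (6), this gives $M(\varepsilon)\le\log^*(1/\varepsilon)+O(1)$.

*Lower bound on $M$.* For a small constant $\eta>0$, define the arcs
$$E_j=(w-\eta4^{-j},\ w)\bmod1 .$$
Suppose that $k\ge k_1$, $j\ge j_0$ and $2^k\theta\in E_j$, and put $n=k+j$. By (3), after enlarging $k_1$ if necessary, there is a node $J$ of level $k$ with $0<\nu+\omega<\eta4^{-j}$. Theorem 6(d) gives
$$c\,k^{-2}4^{-k}\le-\zeta(J)\le C\eta4^{-n}.$$
The offset of its parent $\hat J$ has absolute value at most $(\omega+\frac12)/2<\omega$. Therefore $-\zeta(\hat J)\ge c4^{-k}=c4^j4^{-n}$.

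Compare these estimates with Theorem 6(b). For small $\eta$ and large $j_0$, we obtain
$$\mu(\hat J)<\mu(J_n)<\mu(J)\le(1-\varepsilon)z^*\qquad\text{whenever }\varepsilon\le c8^{-n}. \tag{8}$$
By Theorem 2(b) and (c), $J$ is then stored at the moment when $J_n$ is selected.

It remains to arrange this for many ages and a single $n$. Put $j_1=j_0$. Given $j_s$, Theorem 5(a) supplies an integer $1\le i\le C64^{j_s}$ such that
$$2^iw\in\bigl(w-\tfrac12\eta4^{-j_s},\ w\bigr)\bmod1 .$$
Put $j_{s+1}=j_s+i$. The arc $2^iE_{j_{s+1}}$ has right end $2^iw$ and length $2^{-i}\eta4^{-j_s}$. Consequently
$$2^{\,j_{s+1}-j_s}E_{j_{s+1}}\subset E_{j_s}. \tag{9}$$

Given $r\ge1$, Theorem 5(a) also supplies $k$ with $k_1\le k\le C64^{j_r}$ and $2^k\theta\in E_{j_r}$. Put $n_r=k+j_r$. By (9), $2^{n_r-j_s}\theta\in E_{j_s}$ for every $s\le r$. So (8) holds with $n=n_r$ for $r$ nodes of different levels, and
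$$M(\varepsilon)\ge r\qquad\text{for all }\varepsilon\le\varepsilon_r:=c8^{-n_r}.$$
By (5), $\log^*(1/\varepsilon_r)\le r+O(1)$. Hence $M(\varepsilon)\ge\log^*(1/\varepsilon)-O(1)$.

*The number of iterations.* Put $K=\frac12\log_2(1/\varepsilon)$. By Theorem 2(b), Theorem 6 and the first part of this proof, all but $O(1)$ selected nodes have level at most $K+C$ and satisfy $|\nu|<\omega$.

Conversely, consider a node with $|\nu|<\omega$ and level $k_1\le k\le K-2\log_2K$. For small $\varepsilon$ it has $-\zeta\ge ck^{-2}4^{-k}\ge\varepsilon z^*$, so it is selected.

The number of integers $i$ with $|i+\frac12-t|<\omega$ is a step function of $t\bmod1$ with mean $2\omega$. Sum it over $t=2^k\theta$ and use Theorem 5(a). This gives $I(\varepsilon)=2\omega K+O(K^{2/3})$. □

Theorems 1, 3 and 7 give the following result for the type of problem tested in [17].

**Deduction 1** Let $f_1$ be affine, $f_2$ a convex quadratic and $D$ a polytope. For almost every $\xi$, either the optimum is sharp and $M(\varepsilon)=O(1)$, or it is regular and $M(\varepsilon)=\log^*(1/\varepsilon)+O(1)$.

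## 4 A one-subproblem algorithm and its convergence

### 4.1 Covering the weights

In this section no smoothness of the data is assumed. We use the reciprocal weights of Kuno and Konno [10] on a logarithmic scale. Put $\tau(y)=\frac12\ln(y_2/y_1)$ and
$$h(t)=\min_{y\in Y}\tfrac12\bigl(e^ty_1+e^{-t}y_2\bigr)=\min_{y\in Y}\sqrt{z(y)}\,\cosh\bigl(t-\tau(y)\bigr). \tag{10}$$
A *call* at $t$ solves the corresponding convex program over $D$ and returns a minimizing outcome $y(t)$. Ties are again broken independently of $\xi$.

By (10), $z(y(t))\le h(t)^2$. The minimum of $h$ is $\sqrt{z^*}$, and it is attained exactly at the points $t^*=\tau(y^*)$ with $y^*$ optimal. These points lie in $[\alpha,\beta]$, where $\alpha=\tau(d^0)$ and $\beta=\tau(c^0)$.

For a level $0<\lambda\le h(t)^2$, define
$$r(t)=\operatorname{arcosh}\bigl(h(t)/\sqrt\lambda\bigr).$$
We say that the call at $t$ *covers* $[t-r(t),t+r(t)]$. Since $h(t)\le\sqrt{z^*}\cosh(t-t^*)$,
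$$t^*\text{ can be covered only if }\lambda\le z^*. \tag{11}$$

Put $g(t)=t-\tau(y(t))$. We say that the problem has *index* $\kappa\in(0,1]$ if its optimal outcome is unique and $g'(t^*)$ exists and equals $\kappa^2$. Note that $g(t^*)=0$.

The function $h$ is locally Lipschitz, and (10) shows that $(\ln h)'=\tanh g$ wherever $h$ is differentiable. So, whenever $g'(t^*)$ exists,
$$\ln\frac{h(t)^2}{z^*}=\bigl(g'(t^*)+o(1)\bigr)(t-t^*)^2. \tag{12}$$

**Theorem 8** For arbitrary convex data, $(P_\xi)$ has an index for almost every $\xi$. At a regular optimum, the index is $\sqrt{1-\rho(u^*)}$.

**Proof** Put $s=e^{2t}$, and let $u(s)$ be the first coordinate of $y(t)$. It minimizes $su+G(u)$. Thus it is nonincreasing and is differentiable almost everywhere.

By Theorem 1, we may restrict attention to those $\xi$ with a unique optimum. The optimal weight is $s^*=(G(u^*)+\xi)/u^*$. Since $u^*$ is nonincreasing in $\xi$,
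$$s^*(\xi')-s^*(\xi)\ge(\xi'-\xi)/d_1^0\qquad\text{for }\xi'>\xi .$$
So $\xi$ is a Lipschitz function of $s^*$, and $u'(s^*)$ exists for almost every $\xi$.

Where $u'(s)$ exists, the concave function $H(s)=su(s)+G(u(s))$ has derivative $u(s)$. Hence $G(u(s))$ has derivative $-su'(s)$. Put $\Xi(s)=su(s)-G(u(s))$. Then $\xi=\Xi(s^*)$, and differentiation gives
$$g'(t^*)=1+\frac{2s^*u'(s^*)}{u^*}=\frac{\Xi'(s^*)}{u^*}.$$
This number is at most 1, and it is nonnegative by (12). A real function maps the set where its derivative is zero onto a null set. Thus $g'(t^*)>0$ for almost every $\xi$.

At a regular optimum, $s^*=-G'(u^*)$ and $u'(s^*)=-1/G''(u^*)$. So $g'(t^*)=1-\rho(u^*)$. □

Suppose that the problem has index $\kappa$, and let $0<\eta<\kappa$. We have $2\ln\cosh r(t)=\ln(h(t)^2/z^*)+\ln(z^*/\lambda)$. Also $2\ln\cosh r\le r^2$, and the ratio of the two sides tends to 1 as $r\to0$. Therefore (12) gives a $\delta>0$ with the following property. For small $\varepsilon$, for $|t-t^*|\le\delta$ and for $(1-2\varepsilon)z^*\le\lambda\le h(t)^2$,
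$$(\kappa-\eta)|t-t^*|-\Delta\ \le\ r(t)\ \le\ (\kappa+\eta)|t-t^*|+2\sqrt\varepsilon, \tag{13}$$
where $\Delta=\sqrt{\max\{0,\ln(\lambda/z^*)\}}$.

### 4.2 The algorithm

The algorithm keeps one interval $[a,b]$, the outcomes $y(a)$ and $y(b)$, the best solution found, and a counter $F$. The two outcomes and their supporting lines form one triangle of the kind stored by Algorithm 1.

The interval is shortened from its ends. A step of length $r$ is always safe, as in Evtushenko's covering method [7]. We first try a longer step that imitates the smallest cover, an idea used for Lipschitz functions in [8]. The counter $F$ makes later trials more cautious after each failure.

Put $L=\ln(1/\varepsilon)$. Every call updates the best value $\gamma$, and $r$ is always computed at the current level $\lambda=(1-\varepsilon)\gamma$.

**Algorithm 2**

*step 1* Call at $\lceil\sqrt L\,\rceil+1$ equally spaced points of $[\alpha,\beta]$, including both ends. Set $a\leftarrow\alpha$, $b\leftarrow\beta$, $F\leftarrow0$.

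*step 2* If $r(a)+r(b)\ge b-a$, stop and return the best solution.

*step 3* Let $p$ be an end of $[a,b]$ with the larger value of $h$. Set $\ell_0\leftarrow r(p)$ and $Q\leftarrow(g(b)-g(a))/(b-a)$. If $Q\le0$, set $\ell\leftarrow\ell_0$. Otherwise set
$$\hat t\leftarrow a-\frac{g(a)}Q,\qquad
\ell_1\leftarrow\Bigl(\frac{2\sqrt Q}{1+\sqrt Q}-\frac FL\Bigr)|p-\hat t|,\qquad
\ell\leftarrow\max\{\ell_0,\ell_1\}.$$

*step 4* If $\ell<b-a$, call at the point $t\in[a,b]$ at distance $\ell$ from $p$. If this call is made and $r(p)+r(t)\ge\ell$, replace the end $p$ by $t$ and go to *step 2*.

*step 5* Set $F\leftarrow F+1$. Call at $\hat t$ and at the point of $[a,b]$ at distance $\ell_0$ from $p$. Replace the end $p$ by the latter point, and go to *step 2*.

A pass that ends in step 4 is a *success*, and one that reaches step 5 is a *failure*. A pass with $\ell=\ell_0$ always succeeds, so $\hat t$ is defined in step 5. Since $\tau(y(t))$ is nondecreasing, $Q\le1$. Hence no failure occurs once $F\ge L$.

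### 4.3 Convergence proof

Let $N(\varepsilon)$ be the number of calls made by Algorithm 2.

**Theorem 9** On every problem, Algorithm 2 returns an $\varepsilon$-optimal solution, and
$$N(\varepsilon)\le3(\beta-\alpha)/\sqrt\varepsilon+\sqrt L+2 .$$

**Proof** At every called point $\gamma\le h(t)^2$, so $r(t)\ge\operatorname{arcosh}\bigl((1-\varepsilon)^{-1/2}\bigr)\ge\sqrt\varepsilon$. Each pass therefore shortens $[a,b]$ by at least $\sqrt\varepsilon$, using at most three calls.

Every removed piece is covered, and at termination the remaining interval is covered too. So $t^*$ has been covered at some time, and (11) gives $(1-\varepsilon)\gamma\le z^*$. □

**Theorem 10** If the problem has index $\kappa$, then as $\varepsilon\to0$,
$$N(\varepsilon)\le\frac{L}{\ln\frac{1+\kappa}{1-\kappa}}+o(L).$$
For $\kappa=1$ the first term is read as zero.

**Proof** Measure $t$ from $t^*$, so that $t^*=0$. Put $X=\max\{|a|,|b|\}$, which never increases. Fix a small $\eta>0$, and then a small $\delta\in(0,1)$ for which (13) holds. The constants in $O(\eta)$ below do not depend on $\eta$.

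*First and last passes.* The value of $\gamma$ after step 1 tends to $z^*$ as $\varepsilon\to0$, and $h$ has a unique minimizer. So $r(p)$ is bounded away from zero while $X>\delta$, and there are $O(1)$ such passes. There are also $O(1)$ passes with $X\le2\sqrt\varepsilon/\eta$, because each removes a length of at least $\sqrt\varepsilon$. Call the remaining passes *middle passes*. They are consecutive.

*Estimates in a middle pass.* We first show that $b-a\ge\kappa X/2$. This is clear if $0\in[a,b]$. Otherwise $0$ has been covered, so $\Delta=0$ by (11). Then step 2 and (13) give $b-a>(\kappa-\eta)X$.

Since $g(t)=\kappa^2t+o(|t|)$ and (12) holds, we can now choose $\delta$ so that $Q>0$ and
$$|\sqrt Q-\kappa|\le\eta,\qquad|\hat t|\le\eta X,\qquad|p|\ge(1-\eta)X .$$
If $0\notin[a,b]$, the end nearer to 0 has absolute value at most $(1-\kappa/2)X$, so it is not $p$. Thus $p$ always moves in the direction of 0. By symmetry, suppose that $p=b>0$. Then
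$$\ell_1=\Bigl(\frac{2\kappa}{1+\kappa}-\frac FL+O(\eta)\Bigr)p,\qquad \ell_0\le(\kappa+O(\eta))p. \tag{14}$$
Both lengths are at most $(1+O(\eta))p$. So the new end $p'$ always satisfies $|p'|\le|p|$. After a success,
$$|p'|\le\Bigl(\frac{1-\kappa}{1+\kappa}+\frac FL+O(\eta)\Bigr)|p|. \tag{15}$$

*Failures are rare.* Suppose that a middle pass fails. Then $\ell=\ell_1$. Put $\ell_2=\min\{\ell_1,b-a\}$. The point $p-\ell_2$ has been called, and step 2 or step 4 shows that $r(p)+r(p-\ell_2)<\ell_2$. Take $\Delta$ at the beginning of the pass; it never increases. By (13) and (14),
$$2\Delta>(\kappa-\eta)(2p-\ell_2)-\ell_2\ge\bigl(F/L-O(\eta)\bigr)p .$$
So a failure with $F\ge\sqrt\eta\,L$ requires $\Delta\ge\sqrt\eta\,X/4$.

After the call at $\hat t$, however, $\lambda\le h(\hat t)^2$, and (12) gives $\Delta\le2|\hat t|\le2\eta X$. Between two such failures, $X$ is therefore multiplied by at most $8\sqrt\eta$. In middle passes $\sqrt\varepsilon<X<1$, so the final count satisfies
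$$F\le\sqrt\eta\,L+\frac{L}{2\ln\bigl(1/(8\sqrt\eta)\bigr)}+O(1).$$
The algorithm does not depend on $\eta$. Hence $F=o(L)$.

*Successes.* For small $\varepsilon$, the factor in (15) is now at most $q=\frac{1-\kappa}{1+\kappa}+C\eta$. During the middle passes neither $|a|$ nor $|b|$ increases, and the end being moved satisfies $\sqrt\varepsilon\le|p|\le1$. So each of the two ends has at most $1+L/(2\ln(1/q))$ successes in middle passes. A success costs one call, and therefore
$$N(\varepsilon)\le\frac L{\ln(1/q)}+3F+\sqrt L+O(1).$$
Divide by $L$, let $\varepsilon\to0$, and then let $\eta\to0$. □

### 4.4 Optimality

A *weighted-sum method* learns about the problem only through $c^0$, $d^0$ and the outcomes returned by calls. It returns a convex combination of the outcomes it has seen. It may choose its calls adaptively and at random, and it may use unlimited storage. Algorithms 1 and 2 are both of this kind.

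The following bound holds on each individual problem. Its proof follows the covering argument familiar from Lipschitz optimization [2, 3].

**Theorem 11** Suppose that a weighted-sum method returns an $\varepsilon$-optimal outcome with probability at least $P$, on every problem and for every way of breaking ties. On any fixed problem of index $\kappa<1$, its expected number of calls is at least
$$\frac{P\,L}{\ln\frac{1+\kappa}{1-\kappa}}-o(L).$$

**Proof** Compute $r$ at the fixed level $\lambda=(1-2\varepsilon)z^*$. For real $v$, put $y^v=\sqrt\lambda\,(e^{-v},e^v)$, so that $z(y^v)=\lambda$. By (10), a call at $t$ fails to cover $v$ exactly when the weighted sum of $y^v$ is strictly greater than $h(t)$.

Fix a small $\eta>0$. Choose $\delta$ so that (13) holds and $h(t^*\pm\delta)<\sqrt{z^*}\cosh\delta$. This is possible by (12), because $\kappa<1$. For a small $\delta'>0$, put
$$W=\{v\mid\sqrt\varepsilon/\eta\le|v-t^*|\le\delta'\}.$$
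Give $W$ the measure $dv/|v-t^*|$. Its total mass is $L-O(1)$.

*Distant calls cover nothing in $W$.* The point $y(t^*+\delta)$ has a strictly smaller weighted sum than $y^*$ at $t^*+\delta$, but not at $t^*$. So its first coordinate is strictly smaller than $y_1^*$. For small $\delta'$ and $\varepsilon$, both strict inequalities remain true with $y^v$ in place of $y^*$, for all $v\in W$. Hence $y(t^*+\delta)$ has a smaller weighted sum than $y^v$ at every $t\ge t^*+\delta$, and no such call covers $v$. The case $t\le t^*-\delta$ is symmetric. The same argument shows that $y_1^v>c_1^0$ and $y_2^v>d_2^0$.

*A nearby call covers little.* Let $T=|t-t^*|\le\delta$, and suppose that the call at $t$ covers $v\in W$. By (13),
$$|t-v|\le(\kappa+\eta)T+2\eta|v-t^*| .$$
So $v$ and $t$ lie on the same side of $t^*$, and
$$\frac{1-\kappa-\eta}{1+2\eta}\,T\le|v-t^*|\le\frac{1+\kappa+\eta}{1-2\eta}\,T .$$
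One call therefore covers a mass of at most $\ln\frac{1+\kappa}{1-\kappa}+O(\eta)$.

*Each point must be covered.* For $v\in W$, consider the problem of minimizing $y_1y_2$ over the convex hull of $Y\cup\{y^v\}$. It has the same $c^0$ and $d^0$, and every call that does not cover $v$ can be answered as before. A run on the original problem that never covers $v$ is therefore also a run on the new problem. Its answer lies in $Y$ and has value at least $z^*$. This is not $\varepsilon$-optimal for the new problem, since $(1-\varepsilon)z^*>\lambda$.

Thus every $v\in W$ is covered with probability at least $P$. The expected covered mass is at least $P(L-O(1))$. Divide by the bound for one call, and let $\varepsilon\to0$ and then $\eta\to0$. □

Taking $P=1$ and using Theorems 7, 8 and 10, we obtain the following.

**Deduction 2** For arbitrary convex data and almost every $\xi$, equality holds in Theorem 10, and no always-correct weighted-sum method has a smaller leading constant. For almost every $\xi$ with a regular optimum,
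$$\lim_{\varepsilon\to0}\frac{I(\varepsilon)}{N(\varepsilon)}=\frac{\operatorname{artanh}\kappa}{\kappa\ln2}>\frac1{\ln2}>1.44 .$$

## 5 Numerical illustration

**Example 1** Consider
$$\min\ x\bigl((1-x)^2+\xi\bigr)\quad\text{s.t. }\tfrac23\le x\le1,\qquad 0<\xi<\tfrac13 .$$
The objective is strictly convex on the feasible interval. Its minimizer is determined by $\xi=(1-u^*)(3u^*-1)$, and $\rho(u)=2(1-u)/u$. So the optimum is always regular, and $\rho(u^*)$ takes every value in $(0,1)$. By Theorem 7, the storage of Algorithm 1 is unbounded for almost every $\xi$, although the problem is convex and has one variable.

That one subproblem may not suffice can be checked by hand. For $\xi=1/4$, the first split is at $5/6$ and gives $\gamma=25/108$. The two children have lower bounds $2/9=0.96\gamma$ and $11/48=0.99\gamma$. Both are stored whenever $\varepsilon\le0.01$.

Table 1 evaluates the leading terms of Theorems 7 and 10. Its entries come from the formulas, not from experiments.

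**Table 1** Convex programs per decimal digit of precision

| $\rho$ | $\kappa$ | Algorithm 1 | Algorithm 2 | Ratio |
|---|---|---|---|---|
| 0.0199 | 0.99 | 1.678 | 0.435 | 3.86 |
| 0.19 | 0.9 | 1.846 | 0.782 | 2.36 |
| 0.36 | 0.8 | 2.076 | 1.048 | 1.98 |
| 0.64 | 0.6 | 2.768 | 1.661 | 1.67 |
| 0.99 | 0.1 | 16.61 | 11.47 | 1.45 |

The additive constant in the storage law depends on the problem, so the law does not predict the storage at the precision $10^{-6}$ used in [17]. It does show why the growth would be hard to observe: $\log^*(1/\varepsilon)$ has the same value at $\varepsilon=10^{-6}$ and at $\varepsilon=10^{-19000}$.

## 6 Concluding remark

The single stored subproblem reported in [17] leads to three conclusions.

(1) Algorithm 1 has bounded storage at a sharp optimum. For almost every $\xi$ with a regular optimum, its storage is $\log^*(1/\varepsilon)+O(1)$.

(2) With a different choice of weights, one stored subproblem suffices on every problem.

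(3) For almost every $\xi$, this restriction on storage costs nothing in the coefficient of $\ln(1/\varepsilon)$, compared with any always-correct weighted-sum method.

We have not determined the storage of Algorithm 1 for the exceptional values of $\xi$, or at optima that are neither sharp nor regular. We also leave open whether a similar law holds for three or more factors.
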